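\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{informal}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\xs}{x^\star}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of Uniform Stability for\\ First-Order Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the black-box reduction of \citet{AK22}, which turns a smooth convex optimization method with rate $O(1/t^\gamma)$ into one with rate $\widetilde O(1/t^\gamma)$ and uniform stability $O(t^\gamma/n)$. We give a short proof of this guarantee for the same algorithm and with the same logarithmic factor. The original analysis follows the regularized minimizers as the regularization decreases. Ours replaces this with a one-line induction that bounds the iterates and their optimization error together. We also repair the guarantee during the first epoch on constrained domains, and give a direct proof of the companion result for Mirror Descent.
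\end{abstract}

\section{Introduction}

We study first-order methods for minimizing the empirical risk
\[
F_S(x)=\frac1n\sum_{i=1}^n\ell(x;z_i)
\]
of a sample $S=(z_1,\dots,z_n)$, where the loss is convex, smooth and Lipschitz in $x$. The expected excess population risk of such a method is at most its optimization error plus its \emph{uniform stability}, the largest change in loss that replacing one example can cause \citep{BE02}. One would therefore like to control both quantities at every step.

After $t$ steps, gradient descent has error $O(1/t)$ and stability $O(t/n)$ \citep{HRS16,CJY18}. The accelerated method of \citet{N83} has error $O(1/t^2)$, but its stability can deteriorate exponentially in $t$ \citep{AK21}. \citet{AK22} showed that acceleration and stability are nevertheless compatible. They restart an arbitrary base method on a sequence of regularized risks with geometrically decreasing weights. With an accelerated base method, this gives error $\widetilde O(1/t^2)$ and stability $O(t^2/n)$.

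The main difficulty in analyzing their algorithm is that each regularized problem starts from an approximate solution of the previous one, whose minimizer is different. We show that the two problems never need to be compared.

\subsection{Contributions}

\paragraph{General reduction in Euclidean geometry.}
Our main contribution is a new proof of the following result, stated with explicit constants as Theorem~\ref{thm:main}.

\begin{informal}[informal; \citealp{AK22}]
If the base method converges at rate $O(t^{-\gamma})$, then the iterate of Algorithm~\ref{alg:main} at time $t$ has error $\widetilde O(t^{-\gamma})$ and is $O(t^\gamma/n)$-uniformly stable.
\end{informal}

The original proof has six lemmas and a corollary. It first establishes an inequality between the minimizers for two different weights. It then combines this with linear convergence and a numerical inequality to control the warm starts, and finally bounds the error in a separate step.

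Our observation is that the error bound controls the warm starts by itself, provided the regularization term is kept. Place the initial point at the origin and suppose that $\norm{\xs}\le D$. If a call with weight $\lambda$ starts within distance $3D$ of the origin, then the guarantee of the base method immediately shows that its output $v$ satisfies
\[
\bigl[F_S(v)-F_S(\xs)\bigr]+\frac\lambda2\norm{v}^2\le\frac\lambda2(3D)^2 .
\]
Both terms on the left are nonnegative. Dropping the second gives the error bound. Dropping the first gives $\norm v\le 3D$, which is what the next call needs. The weight cancels in this last bound, so changing it between calls is harmless.

This step uses neither strong convexity nor linear convergence. It replaces four of the original statements: the lemma comparing two weights, its corollary, the warm-start lemma and the convergence lemma. What remains is the classical stability argument for a single weight and a count of the steps, and we prove both in full. The only cost is in the absolute constants.

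One correction to the original statement is needed. Until its first epoch ends, the algorithm reports the initial point, and on a constrained domain this point can violate the claimed error bound. Appendix~\ref{app:first} gives a counterexample and shows that reporting one projected gradient step instead restores the theorem at all times.

\paragraph{Stable Mirror Descent for general norms.}
\citet{AK22} also obtain error $\widetilde O(1/T)$ and stability $O(T/n)$ in any norm, using regularized Mirror Descent. For completeness, Section~\ref{sec:md} derives this directly from the update rule. That section shortens their argument and claims no new idea.

\paragraph{Open problems.}
Our proof keeps the logarithmic factor in the error. It does not settle the question of \citet{AK22} of whether this factor can be removed.

\subsection{Related work}

Both algorithms are due to \citet{AK22}, as is the plan of proving stability by approaching a regularized minimizer. The stability of that minimizer goes back to \citet{BE02} and \citet{SSSS09}, whose argument we reproduce. Transferring it to approximate minimizers is also standard in private optimization \citep{FKT20,ZTOH22}. Restarting a method to obtain linear convergence is classical \citep{NN85}.

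Halving the regularization between warm-started epochs appears in the AdaptReg reduction of \citet{AH16}, which concerns optimization error only. Their analysis is the closest in spirit to Lemma~\ref{lem:invariant}, since it also works with function values. It unrolls a recursion between the optimality gaps of consecutive epochs, using strong convexity, a fourfold decrease of the gap per epoch, and a bound on the initial gap. Lemma~\ref{lem:invariant} needs none of these. Bounds for contractive methods that follow a moving minimizer are likewise familiar in time-varying optimization \citep{DSBM19}.

Among later works, \citet{ZYKH23} solve a single regularized problem to obtain reproducibility. \citet{VMR24} extend the black-box reduction to $\ell_p$ geometries, for base methods that remain in a bounded domain, again by solving a single regularized problem. An analysis for one weight can be made to cover all times by the usual doubling trick, returning to the initial point in every epoch, but it then concerns a different algorithm. Our proof shows that the error estimate such an analysis needs anyway already handles the warm starts. The sensitivity of Mirror Descent to its initialization was recently studied by \citet{VSSK26}.

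\section{Preliminaries}

\subsection{Smooth convex optimization}

Let $\X\subseteq\mathbb R^d$ be closed and convex, and let $\norm\cdot$ be a norm. A function $f$ is $\beta$-smooth if $\norm{\nabla f(x)-\nabla f(y)}_*\le\beta\norm{x-y}$ on $\X$. Write
\[
B_f(y,x)=f(y)-f(x)-\nabla f(x)\cdot(y-x).
\]
Smoothness implies $B_f(y,x)\le\frac\beta2\norm{y-x}^2$. The function is $\lambda$-strongly convex if $B_f(y,x)\ge\frac\lambda2\norm{y-x}^2$ on $\X$. A minimizer $p$ of $f$ over $\X$ satisfies the optimality condition $\nabla f(p)\cdot(x-p)\ge0$ for all $x\in\X$.

Throughout, $\ell(\cdot;z)$ is convex, $\beta$-smooth and $G$-Lipschitz on $\X$ for every $z\in\Z$, and $\xs=\xs_S$ denotes a minimizer of $F_S$ over $\X$.

\subsection{Algorithmic stability}

Two samples $S,S'\in\Z^n$ are \emph{neighbors} if they agree in all but at most one position. A prime marks an object computed from $S'$ instead of $S$.

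\begin{definition}[uniform stability]
An output $x$ computed from the sample is $\epsilon$-uniformly stable if $|\ell(x;z)-\ell(x';z)|\le\epsilon$ for all neighbors $S,S'$ and all $z\in\Z$.
\end{definition}

Since the loss is Lipschitz, it suffices to show that $\norm{x-x'}\le\epsilon/G$. The definition ranges over all samples, so the bounds on $\xs$ assumed below are understood to hold for every sample, as they are in the original proofs.

\subsection{Regularized risk minimization}

We use three standard facts about a single regularized problem.

\begin{lemma}\label{lem:reg}
Let $R$ be $1$-strongly convex, let $\lambda>0$, and let $p$ minimize $f=F_S+\lambda R$ over $\X$. Then:
\begin{enumerate}[label=(\alph*),nosep]
\item $R(p)\le R(\xs)$;
\item $\frac\lambda2\norm{x-p}^2\le f(x)-f(p)$ for all $x\in\X$;
\item $\norm{p-p'}\le 2G/(\lambda n)$ for neighbors $S,S'$.
\end{enumerate}
\end{lemma}

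\begin{proof}
Part (a) follows from $F_S(\xs)+\lambda R(p)\le f(p)\le f(\xs)$. Part (b) is strong convexity together with the optimality condition at $p$. For (c), note that $h=F_S-F_{S'}$ is $(2G/n)$-Lipschitz. Adding (b) for $S$ at $p'$ to (b) for $S'$ at $p$ gives
\[
\lambda\norm{p-p'}^2\le h(p')-h(p)\le\frac{2G}{n}\norm{p-p'}.\qedhere
\]
\end{proof}

\section{General reduction in Euclidean geometry}\label{sec:l2}

In this section the norm is Euclidean. The base algorithm $\A$ receives a convex $L$-smooth function $f$ with minimizer $p$ over $\X$, a starting point $u\in\X$, and a number of steps $m\ge1$. It returns a point $v=\A(f,L,u,m)\in\X$ with
\begin{equation}\label{eq:rate}
f(v)-f(p)\le\frac{CL\norm{u-p}^2}{m^\gamma},
\end{equation}
where $0<\gamma\le2$, as in the original paper.

Algorithm~\ref{alg:main} is the reduction of \citet{AK22}, with the iteration counts rounded up to integers. They use $(20C)^{1/\gamma}$ as the number of steps in the first call, which presupposes $20C\ge1$. We adopt this convention too; note that \eqref{eq:rate} remains true when $C$ is increased.

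\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{sample $S$, base algorithm $\A$, point $x_0\in\X$, parameters $\beta,G,D>0$}
$y_0\gets x_0$;\quad $t_0\gets0$\;
\For{$k=0,1,2,\dots$}{
$\lambda_k\gets\beta/2^{k+2}$;\quad $f_k\gets F_S+\frac{\lambda_k}{2}\norm{\cdot-x_0}^2$\;
$m_k\gets\bigl\lceil(4C(1+\beta/\lambda_k))^{1/\gamma}\bigr\rceil$;\quad
$N_k\gets\bigl\lceil\max\{1,2\log_2(\lambda_kDn/G)\}\bigr\rceil$\;
$t_{k+1}\gets t_k+N_km_k$;\quad report $x_t=y_k$ for $t_k\le t<t_{k+1}$\;
$u\gets y_k$;\quad repeat $N_k$ times: $u\gets\A(f_k,\beta+\lambda_k,u,m_k)$\;
$y_{k+1}\gets u$\;
}
\caption{The Attia--Koren reduction}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that $\A$ satisfies \eqref{eq:rate} and that $\norm{x_0-\xs}\le D$. For every $t\ge t_1$, the iterate $x_t$ of Algorithm~\ref{alg:main} has the following properties:
\begin{enumerate}[label=(\roman*)]
\item it is $\dfrac{5G^2t^\gamma}{2C\beta n}$-uniformly stable;
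\item $F_S(x_t)-F_S(\xs)\le45\,(7N_0)^\gamma\,\dfrac{C\beta D^2}{t^\gamma}$, where $N_0=O\bigl(\max\{1,\log(\beta Dn/G)\}\bigr)$.
\end{enumerate}
For $1\le t<t_1$, property (i) always holds, and (ii) holds if $\nabla F_S(\xs)=0$, in particular if $\X=\mathbb R^d$. On any domain, both hold for $1\le t<t_1$ if the projected gradient step \eqref{eq:repair} is reported in place of $x_0$.
\end{theorem}

Translate the domain so that $x_0=0$, and let $p_k$ minimize $f_k$ over $\X$. Lemma~\ref{lem:reg}(a) with $R=\frac12\norm\cdot^2$ gives $\norm{p_k}\le D$. By \eqref{eq:rate} and the choice of $m_k$, a call in epoch $k$ that starts at $u$ and returns $v$ satisfies
\begin{equation}\label{eq:call}
f_k(v)-f_k(p_k)\le\frac{\lambda_k}{4}\norm{u-p_k}^2 .
\end{equation}
The first lemma is the induction described in the introduction.

\begin{lemma}\label{lem:invariant}
Every point $v$ returned by a call in epoch $k$ satisfies
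\[
\norm v\le3D\qquad\text{and}\qquad F_S(v)-F_S(\xs)\le\tfrac92\lambda_kD^2 .
\]
\end{lemma}

\begin{proof}
We use induction over all calls, in the order in which they are made. A call starts at the origin or at the output of the preceding call. Its starting point thus satisfies $\norm u\le3D$, and so $\norm{u-p_k}\le4D$. By \eqref{eq:call} and $f_k(p_k)\le f_k(\xs)$,
\[
\bigl[F_S(v)-F_S(\xs)\bigr]+\frac{\lambda_k}{2}\norm v^2
\;\le\;\frac{\lambda_k}{2}D^2+\frac{\lambda_k}{4}(4D)^2
\;=\;\frac{\lambda_k}{2}(3D)^2 .
\]
Both terms on the left are nonnegative, so each is at most the right-hand side.
\end{proof}

The second lemma passes stability from $p_k$ to the output of epoch $k$.

\begin{lemma}\label{lem:stability}
For every $k\ge0$, the point $y_{k+1}$ is $10G^2/(\lambda_kn)$-uniformly stable.
\end{lemma}

\begin{proof}
By \eqref{eq:call} and Lemma~\ref{lem:reg}(b), each call in epoch $k$ satisfies $\norm{v-p_k}^2\le\frac12\norm{u-p_k}^2$. By Lemma~\ref{lem:invariant}, the epoch starts within distance $4D$ of $p_k$. Hence
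\[
\norm{y_{k+1}-p_k}\le4D\cdot2^{-N_k/2}\le\frac{4G}{\lambda_kn}.
\]
The same holds for a neighboring sample. Lemma~\ref{lem:reg}(c) and the triangle inequality now give $\norm{y_{k+1}-y_{k+1}'}\le(4+2+4)G/(\lambda_kn)$.
\end{proof}

It remains to express the weight in terms of the elapsed time.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\lambda_k\le\beta/4$ and $5C\beta/\lambda_k\ge20C\ge1$, we have
\[
(4C\beta/\lambda_k)^{1/\gamma}\le m_k\le2(5C\beta/\lambda_k)^{1/\gamma}.
\]
Moreover, $m_k\le t_{k+1}\le N_0\sum_{i\le k}m_i$, because $1\le N_i\le N_0$. The weights halve in each epoch and $2\sum_{j\ge0}2^{-j/\gamma}\le7$ for $\gamma\le2$. Therefore
\begin{equation}\label{eq:time}
4C\beta\;\le\;\lambda_k\,t_{k+1}^\gamma\;\le\;5(7N_0)^\gamma C\beta\qquad(k\ge0).
\end{equation}
If $t_{k+1}\le t<t_{k+2}$, then $x_t=y_{k+1}$, and \eqref{eq:time} for $k$ and $k+1$ gives
\[
\frac{4C\beta}{t^\gamma}\le\lambda_k=2\lambda_{k+1}\le\frac{10(7N_0)^\gamma C\beta}{t^\gamma}.
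\]
The lower bound and Lemma~\ref{lem:stability} prove (i). The upper bound and Lemma~\ref{lem:invariant} prove (ii).

If $1\le t<t_1$, then $x_t=x_0$ does not depend on the sample, so (i) holds. When $\nabla F_S(\xs)=0$, smoothness bounds the error by $\beta D^2/2=2\lambda_0D^2$, and (ii) follows from \eqref{eq:time} with $k=0$. The assertion about the projected gradient step is verified in Appendix~\ref{app:first}.
\end{proof}

\section{Stable Mirror Descent for general norms}\label{sec:md}

Now let the norm be arbitrary. Let $R$ be $1$-strongly convex with minimizer $x_0$ over $\X$, and subtract a constant so that $R(x_0)=0$. The second algorithm of \citet{AK22} takes $x_{t+1}=\argmin_{x\in\X}\phi_t(x)$ for $t=0,\dots,T-1$, where
\[
\phi_t(x)=F_S(x_t)+\nabla F_S(x_t)\cdot(x-x_t)+\beta B_R(x,x_t)+\lambda R(x).
\]

\begin{theorem}\label{thm:md}
Suppose that $R(\xs)\le D^2$ and $T\ge\max\{1,2\log_2\frac{\beta Dn}{G}\}$, and set $\lambda=\frac\beta T\max\{1,2\log_2\frac{\beta Dn}{GT}\}$. Then:
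\begin{enumerate}[label=(\roman*),nosep]
\item $x_T$ is $5G^2T/(\beta n)$-uniformly stable;
\item $F_S(x_T)-F_S(\xs)\le2\lambda D^2=\widetilde O(\beta D^2/T)$.
\end{enumerate}
\end{theorem}

The proof begins with the usual three-point argument \citep{CT93,LFN18}.

\begin{proof}
Let $p$ minimize $f=F_S+\lambda R$. Smoothness and convexity of $F_S$, together with $B_R(x,y)\ge\frac12\norm{x-y}^2$, give $f\le\phi_t\le f+\beta B_R(\cdot,x_t)$. Since $\phi_t-(\beta+\lambda)R$ is affine, the optimality condition at $x_{t+1}$ gives $\phi_t(x)\ge\phi_t(x_{t+1})+(\beta+\lambda)B_R(x,x_{t+1})$. Thus, for all $x\in\X$,
\begin{equation}\label{eq:md}
f(x_{t+1})-f(x)\le\beta B_R(x,x_t)-(\beta+\lambda)B_R(x,x_{t+1}).
\end{equation}
Also, $B_R(p,x_0)\le R(p)\le D^2$, by the optimality condition at $x_0$ and Lemma~\ref{lem:reg}(a).

Taking $x=x_t$ in \eqref{eq:md} shows that $f(x_t)$ is nonincreasing. Taking $x=p$ and summing over $t$ then gives $f(x_T)-f(p)\le\beta D^2/T\le\lambda D^2$. Since $F_S\le f$ and $f(p)\le F_S(\xs)+\lambda D^2$, this proves (ii).

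For $x=p$ the left side of \eqref{eq:md} is nonnegative, so each step divides $B_R(p,x_t)$ by at least $1+\lambda/\beta$. The assumption on $T$ gives $\lambda\le\beta$, and $1+s\ge2^s$ on $[0,1]$. Hence
\[
\tfrac12\norm{x_T-p}^2\le B_R(p,x_T)\le2^{-\lambda T/\beta}D^2\le\Bigl(\frac{GT}{\beta n}\Bigr)^2 .
\]
Apply this to two neighboring samples, and use Lemma~\ref{lem:reg}(c) with $\lambda\ge\beta/T$. We obtain $\norm{x_T-x_T'}\le(2+2\sqrt2)GT/(\beta n)$, which proves (i).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Allen-Zhu and Hazan(2016)]{AH16}
Z.~Allen-Zhu and E.~Hazan. Optimal black-box reductions between optimization objectives. In \emph{NeurIPS}, 2016. arXiv:1603.05642.

\bibitem[Attia and Koren(2021)]{AK21}
A.~Attia and T.~Koren. Algorithmic instabilities of accelerated gradient descent. In \emph{NeurIPS}, 2021.

\bibitem[Attia and Koren(2022)]{AK22}
A.~Attia and T.~Koren. Uniform stability for first-order empirical risk minimization. In \emph{COLT}, PMLR 178:3313--3332, 2022. arXiv:2207.08257.

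\bibitem[Bousquet and Elisseeff(2002)]{BE02}
O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem[Chen and Teboulle(1993)]{CT93}
G.~Chen and M.~Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. \emph{SIAM Journal on Optimization}, 3(3):538--543, 1993.

\bibitem[Chen et~al.(2018)]{CJY18}
Y.~Chen, C.~Jin, and B.~Yu. Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619, 2018.

\bibitem[Dall'Anese et~al.(2019)]{DSBM19}
E.~Dall'Anese, A.~Simonetto, S.~Becker, and L.~Madden. Optimization and learning with information streams: Time-varying algorithms and applications. arXiv:1910.08123, 2019.

\bibitem[Feldman et~al.(2020)]{FKT20}
V.~Feldman, T.~Koren, and K.~Talwar. Private stochastic convex optimization: Optimal rates in linear time. In \emph{STOC}, 2020.

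\bibitem[Hardt et~al.(2016)]{HRS16}
M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. In \emph{ICML}, 2016.

\bibitem[Lu et~al.(2018)]{LFN18}
H.~Lu, R.~M. Freund, and Y.~Nesterov. Relatively smooth convex optimization by first-order methods, and applications. \emph{SIAM Journal on Optimization}, 28(1):333--354, 2018.

\bibitem[Nemirovskii and Nesterov(1985)]{NN85}
A.~Nemirovskii and Y.~Nesterov. Optimal methods of smooth convex minimization. \emph{USSR Computational Mathematics and Mathematical Physics}, 25(2):21--30, 1985.

\bibitem[Nesterov(1983)]{N83}
Y.~Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Mathematics Doklady}, 27:372--376, 1983.

\bibitem[Shalev-Shwartz et~al.(2009)]{SSSS09}
S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Stochastic convex optimization. In \emph{COLT}, 2009.

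\bibitem[Vansover-Hager et~al.(2026)]{VSSK26}
S.~Vansover-Hager, M.~Schliserman, O.~Schlisselberg, and T.~Koren. Mirror descent beyond Euclidean stability: An exponential separation in initialization sensitivity. arXiv:2606.11431, 2026.

\bibitem[Vary et~al.(2024)]{VMR24}
S.~Vary, D.~Mart\'inez-Rubio, and P.~Rebeschini. Black-box uniform stability for non-Euclidean empirical risk minimization. arXiv:2412.15956, 2024.

\bibitem[Zhang et~al.(2022)]{ZTOH22}
L.~Zhang, K.~K. Thekumparampil, S.~Oh, and N.~He. Bring your own algorithm for optimal differentially private stochastic minimax optimization. arXiv:2206.00363, 2022.

\bibitem[Zhang et~al.(2023)]{ZYKH23}
L.~Zhang, J.~Yang, A.~Karbasi, and N.~He. Optimal guarantees for algorithmic reproducibility and gradient complexity in convex optimization. arXiv:2310.17759, 2023.

\end{thebibliography}

\appendix

\section{On the First Epoch over Constrained Domains}\label{app:first}

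For $t<t_1$, the original proof uses the bound $F_S(x_0)-F_S(\xs)\le\beta D^2/2$. This can fail when $\nabla F_S(\xs)\ne0$, and so can the conclusion. Take $\X=[0,1]$, $\ell(x;z)=x$ and $x_0=D=G=1$, with any base algorithm and $C>1/20$. Then $t_1\ge2$, so $x_1=x_0$ has error $1$. The loss is $\beta$-smooth for every $\beta>0$, and the claimed error bound tends to $0$ with $\beta$.

To cover this case, for $1\le t<t_1$ report
\begin{equation}\label{eq:repair}
x_t=\Pi_\X\bigl(x_0-\eta\nabla F_S(x_0)\bigr),\qquad\eta=\frac{(t/t_1)^\gamma}{\beta}\le\frac1\beta,
\end{equation}
where $\Pi_\X$ is the Euclidean projection. This needs only the gradient at $x_0$ and leaves the rest of the run unchanged.

The projection is nonexpansive, so $\norm{x_t-x_t'}\le2G\eta/n$. Since $t_1^\gamma\ge20C$, the stability is at most $G^2t^\gamma/(10C\beta n)$, which gives Theorem~\ref{thm:main}(i).

For (ii), note that $x_t$ minimizes
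\[
q(x)=F_S(x_0)+\nabla F_S(x_0)\cdot(x-x_0)+\frac{1}{2\eta}\norm{x-x_0}^2
\]
over $\X$. By smoothness and convexity, $F_S(x_t)\le q(x_t)\le q(\xs)\le F_S(\xs)+D^2/(2\eta)$. Finally, \eqref{eq:time} with $k=0$ gives
\[
\frac{D^2}{2\eta}=\frac{2\lambda_0t_1^\gamma D^2}{t^\gamma}\le10(7N_0)^\gamma\,\frac{C\beta D^2}{t^\gamma}.
\]

\end{document}
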